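# Thin pseudospectra and a sharp bound for vertical cross-sections

Claude

*Autonomous unpublished manuscript*

Let $\alpha$ and $\alpha_\epsilon$ be the spectral and pseudospectral abscissae of an $n$-by-$n$ complex matrix. The criss-cross algorithm for $\alpha_\epsilon$ converges because every vertical line strictly between $\alpha$ and $\alpha_\epsilon$ meets the strict pseudospectrum. We determine how small this intersection can be. The angles it subtends at the eigenvalues, together with the angle at any point of the pseudospectrum to its right, add up to at least $\pi$. For $n\geqslant3$ this constant is optimal. We also show that each globally rightmost point lies on an inscribed disc of radius $(\alpha_\epsilon-\alpha)/(2n)$, where, for $n\geqslant3$, no number below $n-2$ can replace $n$. Finally, the infimum of the area of the pseudospectrum divided by $(\alpha_\epsilon-\alpha)^2$ is asymptotic to $\pi/\log n$. The angle inequality turns any sufficiently short cross-section into an upper bound on $\alpha_\epsilon$.

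*Keywords:* pseudospectrum; pseudospectral abscissa; criss-cross algorithm; rational quadrature; curvature; a posteriori error bound.

## 1. Introduction

Small perturbations can move the eigenvalues of a non-normal matrix a long way. For an $n$-by-$n$ complex matrix $A$ and a real $\epsilon>0$, the *pseudospectrum*

$$\Lambda=\{z\in\mathbf C:\sigma_{\min}(A-zI)\leqslant\epsilon\}$$

records where perturbations of 2-norm at most $\epsilon$ can take them. We write $\alpha_\epsilon$ for the largest real part of a point of $\Lambda$, and $\alpha$ for the largest real part of an eigenvalue. The difference $\alpha_\epsilon-\alpha$ is the decay rate that the system $\dot x=Ax$ can lose under such perturbations. It is at least $\epsilon$, and may be larger by many orders of magnitude (Trefethen & Embree, 2005).

The standard method for computing $\alpha_\epsilon$ is the criss-cross algorithm of Burke *et al.* (2003a). It finds the cross-section of $\Lambda$ on a vertical line, using the Hamiltonian test of Byers (1988), and then searches to the right from the midpoint of each interval. For extensions see Mengi & Overton (2005) and Benner & Mitchell (2019), and for a recent survey see Noferini & Poloni (2026).

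Two geometric facts support the analysis in Burke *et al.* (2003a). Every vertical line strictly between $\alpha$ and $\alpha_\epsilon$ meets the strict pseudospectrum (their Theorem 2.6), and the boundary is an analytic graph near a regular maximizer (their Corollary 4.5). Neither statement is quantitative. They leave open how narrow a passage may connect the eigenvalues to the rightmost point, and how sharp the tip may be.

The related results that we know concern connectivity and local regularity: see Burke *et al.* (2003b), Lewis & Pang (2008), Alam *et al.* (2011), Gürbüzbalaban & Overton (2012) and Cornean *et al.* (2026). The Lipschitz continuity of $\sigma_{\min}$ does produce discs inside $\Lambda$, but their radii are at most $\epsilon$. We know of no earlier sharp bounds on the scale of $\alpha_\epsilon-\alpha$.

Here we prove three such bounds, each with matching examples. First, if $\alpha<x<\alpha_\epsilon$, the total length $w$ of the cross-section at $x$ satisfies

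$$n\arctan\frac{w}{2(x-\alpha)}+\arctan\frac{w}{2(\alpha_\epsilon-x)}\geqslant\frac\pi2 .$$

Secondly, every globally rightmost point, regular or not, lies on a disc in $\Lambda$ of radius

$$\frac{\alpha_\epsilon-\alpha}{2n}.$$

For $n\geqslant3$, both statements become false if $n$ is replaced by a positive number smaller than $n-2$. Both follow from inequalities involving the positions of the eigenvalues, whose constants are exactly optimal for each $n\geqslant3$. Thirdly, with the infimum taken over all matrices of order $n$ and all $\epsilon>0$,

$$\inf\frac{\operatorname{area}\Lambda}{(\alpha_\epsilon-\alpha)^2}\sim\frac{\pi}{\log n}\qquad\text{as }n\to\infty .$$

Thus, in units of $\alpha_\epsilon-\alpha$, a passage or a tip can be as narrow as order $1/n$, whereas the area can decay only logarithmically.

The proofs borrow several classical ideas. Reducing a resolvent to a scalar rational function is familiar from work on the Kreiss matrix theorem (LeVeque & Trefethen, 1984; Spijker, 1991). Our first bound is a rational and matrix analogue of a theorem of Babenko (1984): a real trigonometric polynomial of degree $n$ with mean zero is non-negative on a set of measure at least $2\pi/(n+1)$. The second uses the construction behind the positive real lemma (Kalman, 1963). The order of magnitude in the third can be deduced from Nazarov *et al.* (2005). We obtain the constant by combining their theorem with the method of Carleman (1933), and attain it asymptotically with a triangular Toeplitz matrix of the kind used by Kahan (1973).

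## 2. Angles subtended by a cross-section

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, listed by multiplicity, and let $R(z)=(zI-A)^{-1}$. A point $z$ outside the spectrum belongs to $\Lambda$ exactly when $\epsilon\|R(z)\|\geqslant1$. For real $x$, the *cross-section* at $x$ is the compact set

$$S(x)=\{y\in\mathbf R:x+\mathrm iy\in\Lambda\},$$

and $w(x)=|S(x)|$ denotes its Lebesgue measure.

Fix $x$. For a measurable set $S\subset\mathbf R$ and a point $z$ with $\operatorname{Re}z\ne x$, the *angle* subtended at $z$ by $x+\mathrm iS$ is

$$\theta_S(z)=\int_S\frac{|\operatorname{Re}z-x|}{|x+\mathrm iy-z|^2}\,\mathrm dy .$$

When $S$ is an interval this is the ordinary Euclidean angle. The integrand decreases with $|y-\operatorname{Im}z|$, so

$$\theta_S(z)\leqslant2\arctan\frac{|S|}{2|\operatorname{Re}z-x|},\tag{2.1}$$

with equality for an interval centred at $\operatorname{Im}z$.

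For a monic polynomial $q$, we write $\mathcal V(q)$ for the space of rational functions $p/q$ with $\deg p\leqslant\deg q$. The next lemma is a form of the rational Szegő quadrature rule (Clark, 1972; Bultheel *et al.*, 1999). We include its short proof.

**LEMMA 2.1 (positive quadrature)** Let $q(z)=\prod_{j=1}^m(z-\lambda_j)$, where each $\operatorname{Re}\lambda_j<0$, and let $\operatorname{Re}z_0>0$. Define

$$\varphi(y)=\arctan\frac{y-\operatorname{Im}z_0}{\operatorname{Re}z_0}+\sum_{j=1}^m\arctan\frac{y-\operatorname{Im}\lambda_j}{|\operatorname{Re}\lambda_j|}.$$

For each real $\gamma\not\equiv(m+1)\pi/2\pmod\pi$, the congruence $\varphi(y)\equiv\gamma\pmod\pi$ has exactly $m+1$ real solutions $y_1,\dots,y_{m+1}$. There are positive weights $\omega_k$, with sum one, such that

$$f(z_0)=\sum_{k=1}^{m+1}\omega_kf(\mathrm iy_k)\qquad\text{for all }f\in\mathcal V(q).\tag{2.2}$$

*Proof.* The function $\varphi$ has positive derivative and maps $\mathbf R$ onto the open interval with endpoints $\pm(m+1)\pi/2$. This gives the number of solutions.

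Let $Q(z)=q(z)(z+\bar z_0)$, so that $\varphi(y)$ is an argument of $Q(\mathrm iy)$. The polynomial

$$N(z)=Q(z)-e^{2\mathrm i\gamma}\,\overline{Q(-\bar z)}$$

has degree at most $m+1$, and

$$N(\mathrm iy)=Q(\mathrm iy)\bigl(1-e^{2\mathrm i(\gamma-\varphi(y))}\bigr),\qquad N(z_0)=2(\operatorname{Re}z_0)\,q(z_0).$$

Hence $N$ has degree $m+1$ and its zeros are the points $\mathrm iy_k$. Differentiating the first formula gives $N'(\mathrm iy_k)=2\varphi'(y_k)Q(\mathrm iy_k)$.

Now let $f=p/q$ with $\deg p\leqslant m$. Expanding $p/N$ in partial fractions, we find

$$\frac{f(z_0)}{2\operatorname{Re}z_0}=\frac{p(z_0)}{N(z_0)}=\sum_k\frac{p(\mathrm iy_k)}{N'(\mathrm iy_k)(z_0-\mathrm iy_k)}=\sum_k\frac{f(\mathrm iy_k)}{2\varphi'(y_k)|z_0-\mathrm iy_k|^2}.$$

This is (2.2) with positive weights. The choice $f=1$ shows that they sum to one. □

**THEOREM 2.2 (angle inequality)** Suppose $z_0\in\Lambda$ and $\alpha<x<\operatorname{Re}z_0$. Then the cross-section $S=S(x)$ satisfies

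$$\theta_S(z_0)+\sum_{j=1}^n\theta_S(\lambda_j)\geqslant\pi.\tag{2.3}$$

*Proof.* After a translation we can assume $x=0$. The entries of $R$ belong to $\mathcal V(q)$, where $q$ is the characteristic polynomial of $A$. For each $\gamma$ allowed in Lemma 2.1 (positive quadrature), we therefore have

$$1\leqslant\epsilon\|R(z_0)\|\leqslant\sum_k\omega_k\,\epsilon\|R(\mathrm iy_k)\|.$$

So at least one node $y_k$ lies in $S$. It follows that $\varphi(S)$ meets every residue class modulo $\pi$, with at most one exception, and hence has measure at least $\pi$. That measure is $\int_S\varphi'(y)\,\mathrm dy$, which is the left-hand side of (2.3). □

For positive reals $m$, $a$ and $b$, let $w_m(a,b)$ be the unique positive solution $w$ of

$$m\arctan\frac w{2a}+\arctan\frac w{2b}=\frac\pi2.$$

It is strictly decreasing in $m$.

**COROLLARY 2.3 (length of a cross-section)** If $\alpha<x<\alpha_\epsilon$, then $w(x)\geqslant w_n(x-\alpha,\ \alpha_\epsilon-x)$.

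*Proof.* Take $z_0\in\Lambda$ with real part $\alpha_\epsilon$, and apply (2.1) to each term of (2.3). □

The defining equation shows that $w_n(a,b)\sim\pi a/n$ as $n\to\infty$, and that $w_n(a,b)\sim2\sqrt{ab/n}$ as $b\to0$, the other variables being fixed in each case.

## 3. Constructing thin pseudospectra

Our examples rest on the fact that a set of the form $\{z:\operatorname{Re}f(z)\geqslant0\}$, with $f$ rational, can be imitated by a pseudospectrum. The cost is two additional eigenvalues, which we can place far to the left.

**LEMMA 3.1 (realization)** Let $q$ be monic of degree $m\geqslant1$, and let $f\in\mathcal V(q)$. Suppose $x_0$ exceeds the real parts of all zeros of $q$, and $D$ is a closed disc in the half-plane $\operatorname{Re}z>x_0$. Then for all large integers $\nu$ there are matrices $A_\nu$ with characteristic polynomial $q(z)(z+\nu^2)^2$, and numbers $\epsilon_\nu>0$, such that the functions

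$$U_\nu(z)=\nu\bigl(\epsilon_\nu\|(zI-A_\nu)^{-1}\|-1\bigr)$$

have the following properties.

1. $U_\nu(z)\leqslant\operatorname{Re}f(z)+\mathrm O(1/\nu)$, uniformly for $\operatorname{Re}z\geqslant x_0$.
2. On $D$, the smallest singular value of $A_\nu-zI$ is simple, and $U_\nu\to\operatorname{Re}f$ uniformly, together with first and second derivatives.

*Proof.* Put $n=m+2$ and

$$g_\nu(z)=\frac{1+f(z)/\nu}{(1+z/\nu^2)^2}.$$

On the half-plane $\operatorname{Re}z\geqslant x_0$, the function $f$ is bounded and $|1+z/\nu^2|\geqslant1+x_0/\nu^2$. Hence

$$\nu(|g_\nu|-1)\leqslant\operatorname{Re}f+\mathrm O(1/\nu)$$

there. On a neighbourhood of $D$ we have $g_\nu=1+f/\nu+\mathrm O(\nu^{-2})$, with a holomorphic remainder. So for large $\nu$ the function $g_\nu$ has no zeros on $D$, and $\nu(|g_\nu|-1)\to\operatorname{Re}f$ in $C^2(D)$.

Fix such a $\nu$, with $-\nu^2<x_0$. Let $M$ be the companion matrix of $q(z)(z+\nu^2)^2$, arranged so that

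$$(zI-M)^{-1}e_n=\frac{(1,z,\dots,z^{n-1})^{\mathrm T}}{q(z)(z+\nu^2)^2}.$$

Over this denominator, the numerator of $g_\nu$ has degree at most $n-2$. Thus $g_\nu(z)=c^*(zI-M)^{-1}e_n$ for some non-zero vector $c$ orthogonal to $e_n$. After a unitary similarity fixing $e_n$, we can assume $c=\|c\|e_1$.

For real $t\geqslant1$, define

$$T=\operatorname{diag}(t,1,\dots,1,t^{-1}),\qquad A_\nu=TMT^{-1},\qquad\epsilon_\nu=\|c\|/t^2.$$

The similarity multiplies the $(1,n)$ entry of the resolvent by $t^2$, and every other entry by at most $t$. Since $(zI-M)^{-1}$ is bounded for $\operatorname{Re}z\geqslant x_0$, we have

$$\epsilon_\nu(zI-A_\nu)^{-1}\to g_\nu(z)e_1e_n^*\qquad\text{as }t\to\infty,$$

uniformly on that half-plane, and hence with all derivatives on $D$.

On $D$ the limit has rank one, so its largest singular value is simple. A simple positive singular value is a real-analytic function of the matrix entries. We can therefore choose $t$ so large that the largest singular value of the resolvent is simple on $D$, and $\epsilon_\nu\|(zI-A_\nu)^{-1}\|$ is within $\nu^{-2}$ of $|g_\nu(z)|$, both uniformly on the half-plane and in $C^2(D)$. Both properties follow. □

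Away from the eigenvalues, the $\epsilon_\nu$-pseudospectrum of $A_\nu$ is the set where $U_\nu\geqslant0$. We can now show that, apart from two remote eigenvalues and the case of equality, the angle inequality is the only obstacle to confining a cross-section to a given interval.

**THEOREM 3.2 (converse of the angle inequality)** Let $x$ be real, let $\lambda_1,\dots,\lambda_m$ have real parts less than $x$, and let $\operatorname{Re}z_0>x$. Suppose a bounded open interval $J$ satisfies

$$\theta_J(z_0)+\sum_{j=1}^m\theta_J(\lambda_j)>\pi.$$

Then there are a matrix $A$ of order $m+2$ and a number $\epsilon>0$ such that $z_0$ lies in the interior of $\Lambda$ and $S(x)\subset J$. The eigenvalues of $A$ are $\lambda_1,\dots,\lambda_m$ and a double real eigenvalue, which can be taken arbitrarily far to the left.

*Proof.* Assume $x=0$, and use the notation of Lemma 2.1 (positive quadrature). By hypothesis, $\varphi$ increases by more than $\pi$ across $J$, which in particular forces $m\geqslant1$. So we can choose $s_1<s_2<s_3$ in $J$ such that $\varphi(s_2)=\varphi(s_1)+\pi$ and the lemma applies to $\gamma=\varphi(s_1)$. Both $s_1$ and $s_2$ are then nodes. Define

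$$P(y)=(y-s_1)(s_3-y)\prod_{y_k\ne s_1,s_2}(y-y_k)^2.$$

This real polynomial has degree $2m$ and is non-positive outside $J$. It is positive at $s_2$ and vanishes at all the other nodes.

Consider the real-linear map taking $f\in\mathcal V(q)$ to the real polynomial $|q(\mathrm iy)|^2\operatorname{Re}f(\mathrm iy)$, of degree at most $2m$. Its domain has real dimension $2m+2$. By the maximum principle in the right half-plane, its kernel consists of the imaginary constants. The map is therefore onto, and some $f_0\in\mathcal V(q)$ satisfies

$$\operatorname{Re}f_0(\mathrm iy)=P(y)/|q(\mathrm iy)|^2 .$$

Formula (2.2) gives $\operatorname{Re}f_0(z_0)>0$.

Let $f=f_0-\delta$, where $0<\delta<\operatorname{Re}f_0(z_0)$. Then $\operatorname{Re}f(z_0)>0$, while $\operatorname{Re}f(\mathrm iy)\leqslant-\delta$ for all $y\notin J$. Apply Lemma 3.1 (realization), with $\max_j\operatorname{Re}\lambda_j<x_0<0$ and a small disc $D$ centred at $z_0$. For all large $\nu$ we have $U_\nu(z_0)>0$, and $U_\nu(\mathrm iy)<0$ for every $y\notin J$. The pair $A_\nu$, $\epsilon_\nu$ has the required properties. □

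**COROLLARY 3.3 (narrowest cross-sections)** Let $n\geqslant3$. The constant $\pi$ in (2.3) cannot be increased. Furthermore, for any $a,b>0$,

$$w_n(a,b)\leqslant\inf w(x)\leqslant w_{n-2}(a,b),$$

where the infimum is over all $n$-by-$n$ matrices $A$, all $\epsilon>0$ and all real $x$ with $x-\alpha=a$ and $\alpha_\epsilon-x=b$.

*Proof.* Apply Theorem 3.2 with $m=n-2$, $x=0$, $z_0=b$ and every $\lambda_j=-a$. Take $J$ centred at zero, with length slightly greater than $w_{n-2}(a,b)$. The angles at the two remote eigenvalues are arbitrarily small, so the left-hand side of (2.3) can be made arbitrarily close to $\pi$.

These matrices have $\alpha=-a$ and $\alpha_\epsilon>b$. The quantity $\alpha_\epsilon$ is the maximum of a continuous function over a ball of radius $\epsilon$ about $A$, so it is continuous in $\epsilon$ and tends to $\alpha$ as $\epsilon\to0$. We can thus decrease $\epsilon$ until $\alpha_\epsilon=b$, which only shrinks the cross-section. This proves the upper bound, and Corollary 2.3 gives the lower bound. □

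For example, on the line halfway between $\alpha$ and $\alpha_\epsilon$, the infimum of $w(x)/(\alpha_\epsilon-\alpha)$ is asymptotic to $\pi/(2n)$.

## 4. The boundary near a rightmost point

We call $z_*\in\Lambda$ *globally rightmost* if $\operatorname{Re}z_*=\alpha_\epsilon$. Translate such a point to the origin. Then $\epsilon\|R(0)\|=1$, so there are unit vectors $u$ and $v$ for which the rational function $g(z)=\epsilon u^*R(z)v$ satisfies

$$g(0)=1,\qquad g(\infty)=0,\qquad|g(z)|\leqslant1\ \text{ for }\operatorname{Re}z\geqslant0,\qquad\{z:|g(z)|\geqslant1\}\subset\Lambda.\tag{4.1}$$

We use this function here and in the next section.

**THEOREM 4.1 (inscribed disc)** Let $z_*$ be a globally rightmost point of $\Lambda$, and define $\rho$ by

$$\frac1\rho=2\operatorname{Re}\operatorname{tr}R(z_*)=\sum_{j=1}^n\frac{2\operatorname{Re}(z_*-\lambda_j)}{|z_*-\lambda_j|^2}.\tag{4.2}$$

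Then $\Lambda$ contains the closed disc with centre $z_*-\rho$ and radius $\rho$. Moreover, $\rho\geqslant(\alpha_\epsilon-\alpha)/(2n)$.

*Proof.* Each term of the sum is positive and at most $2/(\alpha_\epsilon-\alpha)$, which proves the last statement.

Assume $z_*=0$, and set

$$F(\zeta)=1-g(1/\zeta),\qquad\hat q(\zeta)=\prod_{j=1}^n(\zeta-1/\lambda_j).$$

By (4.1), $F$ belongs to $\mathcal V(\hat q)$, vanishes at infinity, and has non-negative real part on the imaginary axis. Thus $2|\hat q(\mathrm iy)|^2\operatorname{Re}F(\mathrm iy)$ is a non-negative polynomial in $y$ of degree less than $2n$. It therefore equals $|s(\mathrm iy)|^2$ for some polynomial $s$ of degree less than $n$.

Let $M$ be the companion matrix of $\hat q$, arranged as in Lemma 3.1, and let $\xi=(\zeta I-M)^{-1}e_n$. There is a constant vector $c$ with $s(\zeta)/\hat q(\zeta)=c^*\xi$. The eigenvalues of $M$ lie in the open left half-plane, so the Lyapunov equation

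$$M^*X+XM=-cc^*$$

has a unique solution $X$, which is positive semidefinite. Since $e_n=(\zeta I-M)\xi$, we have

$$2\operatorname{Re}(e_n^*X\xi)=2(\operatorname{Re}\zeta)\,\xi^*X\xi+|c^*\xi|^2.\tag{4.3}$$

In particular, the rational functions $e_n^*X\xi$ and $F(\zeta)$ have the same real part on the imaginary axis. Both are holomorphic in the closed right half-plane and vanish at infinity, so they are identical.

We next claim that $X/\rho-cc^*$ is positive semidefinite. For $\tau>0$, let $X_\tau$ be the positive definite solution of $M^*X_\tau+X_\tau M=-cc^*-\tau I$. The positive definite matrix

$$X_\tau^{-1/2}(cc^*+\tau I)X_\tau^{-1/2}$$

has trace $-2\operatorname{Re}\operatorname{tr}M=1/\rho$, so its eigenvalues are at most $1/\rho$. Hence $X_\tau/\rho-cc^*$ is positive semidefinite, and the claim follows as $\tau\to0$.

Now (4.3) gives

$$2\operatorname{Re}F(\zeta)\leqslant\bigl(2\operatorname{Re}\zeta+1/\rho\bigr)\,\xi^*X\xi .$$

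Consider a point $z$ with $|z+\rho|\leqslant\rho$ that is neither zero nor an eigenvalue of $A$. Then $\zeta=1/z$ satisfies $2\operatorname{Re}\zeta\leqslant-1/\rho$. We deduce $\operatorname{Re}g(z)\geqslant1$, and so $z\in\Lambda$. The excluded points belong to $\Lambda$ as well. □

Following Burke *et al.* (2003a), we call a point *regular* if $\sigma_{\min}(A-zI)$ is simple there and has non-zero gradient. At a regular globally rightmost point the boundary of $\Lambda$ is an analytic curve, and Theorem 4.1 bounds its curvature by $1/\rho$. The next result shows that even this local consequence is sharp.

**THEOREM 4.2 (sharpest tips)** Let $n\geqslant3$, let $\lambda_1,\dots,\lambda_{n-2}$ lie in the open left half-plane, and put

$$K=\sum_{j=1}^{n-2}K_j,\qquad K_j=\frac{2|\operatorname{Re}\lambda_j|}{|\lambda_j|^2}.$$

There is a sequence of $n$-by-$n$ matrices, having these eigenvalues and a double real eigenvalue tending to $-\infty$, and a sequence of values of $\epsilon$, with the following property. The pseudospectra have regular globally rightmost points tending to zero, at which the curvature of the boundary tends to $K$.

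Consequently, the radius $\rho$ in Theorem 4.1 cannot be multiplied by any constant greater than one. Also, the radius of curvature at a globally rightmost point, divided by $\alpha_\epsilon-\alpha$, can be arbitrarily close to $1/(2(n-2))$.

*Proof.* Fix $\tau>0$ and define

$$B_j(z)=\frac{1+z/\bar\lambda_j}{1-z/\lambda_j},\qquad B=\prod_{j=1}^{n-2}B_j,\qquad f=(B-1)+\tau(B_1-1).$$

Each $B_j$ is a Möbius map of the right half-plane onto the unit disc, with $B_j(0)=1$ and $B_j'(0)=-K_j$. Hence $\operatorname{Re}f<0$ throughout the closed right half-plane, including infinity, except at the origin. Since $|B(\mathrm iy)|=1$, we have $\operatorname{Re}B(\mathrm iy)=1-K^2y^2/2+\mathrm O(y^3)$, and similarly for $B_1$. At the origin, therefore,

$$(\operatorname{Re}f)_x=-(K+\tau K_1),\qquad(\operatorname{Re}f)_{yy}=-(K^2+\tau K_1^2).\tag{4.4}$$

Apply Lemma 3.1 (realization), with $\max_j\operatorname{Re}\lambda_j<x_0<0$ and a small disc $D$ centred at zero. Let $z_\nu$ be a globally rightmost point for $A_\nu$ and $\epsilon_\nu$.

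By (4.4), $\operatorname{Re}f$ is positive at negative real numbers close to zero, so $\liminf\operatorname{Re}z_\nu\geqslant0$. Property 1 of the lemma then gives $\liminf\operatorname{Re}f(z_\nu)\geqslant0$. Any cluster point of $(z_\nu)$ in the Riemann sphere thus lies in the closed right half-plane or at infinity, and has $\operatorname{Re}f\geqslant0$. It follows that $z_\nu\to0$.

By Property 2 and (4.4), $z_\nu$ is regular for large $\nu$. The boundary near $z_\nu$ is the curve $U_\nu=0$, and its tangent at $z_\nu$ is vertical. Its curvature there is

$$\frac{(U_\nu)_{yy}(z_\nu)}{(U_\nu)_x(z_\nu)}\to\frac{K^2+\tau K_1^2}{K+\tau K_1}.$$

Letting $\tau\to0$ and taking a diagonal sequence proves the first statement.

Along this sequence the sum (4.2) also tends to $K$, because the contribution of the remote eigenvalues tends to zero. A disc in $\Lambda$ through $z_\nu$ cannot have radius greater than the radius of curvature, so $\rho$ is optimal. For the last statement, take every $\lambda_j=-1$. Then $K=2(n-2)$ and $\alpha_\epsilon-\alpha\to1$. □

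## 5. The least area

The preceding examples are thin in one place. We now ask how thin a whole pseudospectrum can be. Define

$$a_n=\inf\frac{\operatorname{area}\Lambda}{(\alpha_\epsilon-\alpha)^2},$$

where the infimum is over all $n$-by-$n$ complex matrices and all $\epsilon>0$. We need the following result of Nazarov *et al.* (2005, Section 2).

**THEOREM 5.1 (area of positivity)** There is an absolute constant $c_0>0$ with the following property. Let $U$ be harmonic on a neighbourhood of the closed unit disc and not identically zero on that disc, with $U(0)=0$. Then

$$\operatorname{area}\{z:|z|<1,\ U(z)>0\}\geqslant\frac{c_0}{\log\max\{\beta,3\}},\qquad\text{where }\beta=\log\frac{\max_{|z|\leqslant1}|U|}{\max_{|z|\leqslant1/2}|U|}.$$

The ratio defining $a_n$ is unchanged if we translate $A$, or scale $A$ and $\epsilon$ together. In the next two lemmas we therefore assume that the origin is a globally rightmost point and that $\alpha=-1$. We write $\mathcal A=\operatorname{area}\Lambda$ and take $g$ as in (4.1). Since $g$ assumes each value at most $n$ times, a change of variables gives

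$$\iint_{0<\log|g|\leqslant t}|g'/g|^2\,\mathrm dx\,\mathrm dy\leqslant2\pi nt\qquad(t>0).\tag{5.1}$$

On the half-plane $\operatorname{Re}z>-1$, consider the subharmonic function $\psi=\max\{\log|g|,0\}$. It vanishes outside $\Lambda$. For $-1<x<0$, its *energy* to the right of $x$ is

$$E(x)=\iint_{\operatorname{Re}z>x}|\nabla\psi|^2.$$

This is finite. It is also positive, because $g$ is non-constant and so $|g|>1$ at points arbitrarily near the origin. The first lemma applies Carleman's method to $E$.

**LEMMA 5.2 (growth of energy)** For $0<\eta<1/3$,

$$E(-2\eta)\exp\frac{2\pi(1-3\eta)^2}{\mathcal A}\leqslant E(-1+\eta)\leqslant2\pi n^2\log\frac2\eta.$$

*Proof.* Fix $x\in(-1,0)$. On the half-plane $\operatorname{Re}z\geqslant x$, the vector field $\psi\nabla\psi$ is Lipschitz and has bounded support. Its divergence equals $|\nabla\psi|^2$ almost everywhere. Hence $E(x)=-\int\psi\psi_x\,\mathrm dy$, where the integral is along the line $\operatorname{Re}z=x$.

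On this line, $\psi$ is positive on finitely many intervals, each of length at most $w(x)$, and vanishes at their endpoints. Using $L^2$ norms on the line, Wirtinger's inequality gives $\|\psi\|_2\leqslant w(x)\|\psi_y\|_2/\pi$. For almost every $x$, therefore,

$$E(x)\leqslant\frac{w(x)}\pi\|\psi_y\|_2\|\psi_x\|_2\leqslant\frac{w(x)}{2\pi}\int|\nabla\psi|^2\,\mathrm dy=-\frac{w(x)}{2\pi}E'(x).$$

The function $E$ is locally absolutely continuous, and $\int w(x)\,\mathrm dx=\mathcal A$. Integration and the Cauchy–Schwarz inequality yield

$$\log\frac{E(-1+\eta)}{E(-2\eta)}\geqslant2\pi\int_{-1+\eta}^{-2\eta}\frac{\mathrm dx}{w(x)}\geqslant\frac{2\pi(1-3\eta)^2}{\mathcal A}.$$

For the upper bound, the function $g(z)\prod_j(z-\lambda_j)/(z+\bar\lambda_j)$ is holomorphic in the closed left half-plane and vanishes at infinity. Its modulus is at most one on the imaginary axis, and hence throughout that half-plane. Thus, for $-1+\eta\leqslant\operatorname{Re}z\leqslant0$,

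$$|g(z)|\leqslant\prod_{j=1}^n\frac{|z+\bar\lambda_j|}{|z-\lambda_j|}\leqslant\Bigl(\frac2\eta\Bigr)^n.$$

Now apply (5.1) with $t=n\log(2/\eta)$. □

To use this lemma we need a lower bound on $E(-2\eta)$. The difficulty is that $|g|$ may be very close to one near the origin, as happens in the construction of Section 3. Even a lower bound by a fixed negative power of $n$ would lose the sharp constant. We show that small area rules out this behaviour.

**LEMMA 5.3 (energy near the tip)** Define

$$\eta_n=\sqrt{\frac{8\log\log n}{c_0\log n}}.$$

If $n$ exceeds an absolute constant and $\mathcal A\leqslant4/\log n$, then $E(-2\eta_n)\geqslant1$.

*Proof.* Write $\eta=\eta_n$. For large $n$ we have $\eta<1/3$ and $\mathcal A\leqslant1$. The coarea formula, the Cauchy–Schwarz inequality and (5.1) give

$$\int_0^1\operatorname{length}\{\log|g|=t\}\,\mathrm dt=\iint_{0<\log|g|<1}|g'/g|\leqslant\sqrt{2\pi n\mathcal A}\leqslant\sqrt{2\pi n}.$$

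So for some regular value $t\in(0,1)$, the level curve $\log|g|=t$ has length at most $\sqrt{2\pi n}$. This curve lies in the left half-plane and bounds the region $|g|>e^t$, which contains all the poles of $g$. Since $g(\infty)=0$, Cauchy's formula on the complementary region shows that

$$|g(3\sqrt n)|\leqslant\frac{e\sqrt{2\pi n}}{2\pi\cdot3\sqrt n}<\frac12.$$

The function $1-\operatorname{Re}g$ is positive and harmonic in the open right half-plane. By Harnack's inequality for that half-plane,

$$1-\operatorname{Re}g(\eta/2)\geqslant\frac{\eta/2}{3\sqrt n}\cdot\frac12\geqslant\frac1n\tag{5.2}$$

for large $n$.

Apply Theorem 5.1 (area of positivity) to $U(z)=\operatorname{Re}g(\eta z)-1$. If $U(z)>0$ then $\eta z\in\Lambda$, so the set of positivity has area at most $\mathcal A/\eta^2$. Therefore

$$\log\max\{\beta,3\}\geqslant\frac{c_0\eta^2}{\mathcal A}\geqslant2\log\log n,$$

and $\beta\geqslant(\log n)^2$ for large $n$. Together with (5.2), this gives

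$$\max_{|z|\leqslant1}|U|\geqslant n^{-1}e^{(\log n)^2}\geqslant4.$$

Hence some point $z_1$ with $|z_1|\leqslant\eta$ has $|g(z_1)|\geqslant3$, and so $\psi(z_1)\geqslant1$.

Finally, $\psi$ vanishes for $\operatorname{Re}z\geqslant0$. For $-2\eta\leqslant x\leqslant0$ it follows that

$$\psi(x+\mathrm iy)^2\leqslant|x|\int_{-2\eta}^0\psi_x(s+\mathrm iy)^2\,\mathrm ds .$$

Since $\psi^2$ is subharmonic, we conclude that

$$\pi\eta^2\leqslant\iint_{|z-z_1|<\eta}\psi^2\leqslant\iint_{\operatorname{Re}z>-2\eta}\psi^2\leqslant2\eta^2E(-2\eta).\qquad\square$$

**THEOREM 5.4 (least area)** As $n\to\infty$,

$$a_n=\frac\pi{\log n}\Bigl(1+\mathrm O\Bigl(\sqrt{\frac{\log\log n}{\log n}}\Bigr)\Bigr).$$

*Proof.* For the lower bound, normalize as above. We can assume $\mathcal A\leqslant4/\log n$, since otherwise the bound already holds. For large $n$, Lemmas 5.2 and 5.3 give

$$\frac{2\pi(1-3\eta_n)^2}{\mathcal A}\leqslant2\log n+\log\Bigl(2\pi\log\frac2{\eta_n}\Bigr).$$

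Thus $\mathcal A\geqslant\pi(1-\mathrm O(\eta_n))/\log n$.

For the upper bound, let $n\geqslant2$ and let $Z$ be the $n$-by-$n$ matrix with ones on the superdiagonal and zeros elsewhere. Take

$$A=\sum_{k=1}^{n-1}\frac{Z^k}k,\qquad\epsilon=\frac1n .$$

Then $\alpha=0$ and $\|A\|\leqslant1+\log n$. The matrix $A$ is Toeplitz, with integrable symbol $-\log(1-e^{\mathrm it})$. For a unit vector $v$, the number $v^*Av$ is a weighted average of this symbol. Its real part is therefore at least $-\log2$, and its imaginary part lies in $[-\pi/2,\pi/2]$. Every point of $\Lambda$ is within $\epsilon$ of such a number, so

$$\operatorname{area}\Lambda\leqslant\Bigl(\pi+\frac2n\Bigr)\Bigl(\log n+1+\log2+\frac2n\Bigr)=\pi\log n+\mathrm O(1).$$

Now put $r=1-2(\log n)/n$, $z=-\log(1-r)$ and $v=(1,r,\dots,r^{n-1})^{\mathrm T}$. Indexing components by $j=0,\dots,n-1$, we have

$$0\leqslant(zv-Av)_j=\sum_{k\geqslant n-j}\frac{r^{j+k}}k\leqslant\frac{r^n}{(1-r)(n-j)}.$$

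Since $r^n\leqslant n^{-2}$ and $\|v\|\geqslant1$,

$$\sigma_{\min}(A-zI)\leqslant\frac\pi{\sqrt6}\cdot\frac1{2n\log n}\leqslant\epsilon.$$

Hence $\alpha_\epsilon\geqslant z=\log n-\log(2\log n)$. Dividing the area bound by $z^2$ completes the proof. □

## 6. Consequences for computation

The criss-cross algorithm produces increasing lower bounds $x^r$ on $\alpha_\epsilon$. It starts from the eigenvalues of $A$, and each vertical search returns a cross-section $S(x^r)$. When that cross-section is short enough, the same data also give an upper bound.

**COROLLARY 6.1 (error bound from one vertical search)** Let $\alpha<x<\alpha_\epsilon$, and let $S$ be a bounded measurable set containing $S(x)$. If $\Theta=\sum_j\theta_S(\lambda_j)$ is less than $\pi$, then

$$\alpha_\epsilon\leqslant x+\frac{|S|}2\tan\frac\Theta2.\tag{6.1}$$

Conversely, prescribe a real $x$, a non-empty bounded open interval $S$, and points $\lambda_1,\dots,\lambda_m$ with real parts less than $x$ and $\Theta<\pi$. Whenever $0<b<\tfrac12|S|\tan(\Theta/2)$, some matrix with these eigenvalues and two arbitrarily remote ones satisfies $S(x)\subset S$ and $\alpha_\epsilon>x+b$, for a suitable $\epsilon$.

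*Proof.* At a globally rightmost point, Theorem 2.2 (angle inequality) and (2.1) give

$$2\arctan\frac{|S|}{2(\alpha_\epsilon-x)}\geqslant\pi-\Theta,$$

which rearranges to (6.1). For the converse, let $z_0$ have real part $x+b$ and imaginary part the midpoint of $S$. Then $\theta_S(z_0)+\Theta>\pi$, so Theorem 3.2 applies. □

A cross-section has at most $n$ intervals of positive length, since their endpoints correspond to eigenvalues of a Hamiltonian matrix of order $2n$. Evaluating (6.1) with $S=S(x)$ therefore takes $\mathrm O(n^2)$ elementary operations and no further eigenvalue computation.

The line $\operatorname{Re}z=\alpha_\epsilon$ meets the compact set $\Lambda$ in finitely many points, so $w(x)\to0$ as $x$ increases to $\alpha_\epsilon$. Because $\Theta\leqslant nw(x)/(x-\alpha)$, the bound eventually applies, and the resulting enclosure has width $\mathrm O(w(x)^2)$. If every globally rightmost point is regular with non-zero curvature, then $w(x)^2=\mathrm O(\alpha_\epsilon-x)$. In that case the width is within a constant factor of the true error, the constant depending on $A$ and $\epsilon$. These statements assume exact arithmetic: we have not analysed the effect of errors in the computed eigenvalues.

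Theorem 4.1 (inscribed disc) gives a corresponding guarantee for horizontal searches, with no regularity assumption. A search along a line at distance $t\leqslant\rho$ from a globally rightmost point returns a value of at least

$$\alpha_\epsilon-\rho+\sqrt{\rho^2-t^2}\geqslant\alpha_\epsilon-\frac{t^2}\rho .$$

As an illustration, consider the 5-by-5 Demmel matrix in Burke *et al.* (2003a, Section 6), whose eigenvalues all equal $-1$. For $\epsilon=0.01$, their computed rightmost points are approximately $0.1229\pm1.3277\mathrm i$. Formula (4.2) gives $\rho\approx0.269$, about 27 times $\epsilon$.

The bounds that depend only on the order of the matrix leave a gap between $n$ and $n-2$. It comes from the two remote eigenvalues in Lemma 3.1. They contribute nothing in the limit to (2.3) or (4.2), but they count towards the order. We have not determined the exact infima for each fixed $n$.
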